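\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\def\Zq{\mathbb{Z}_q}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\GC{G_{\mathrm{C}}}
\def\GQ{G_{\mathrm{Q}}}
\title{The optimal order of the entropy gain over prime alphabets,
with classical or quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two independent random variables, each with its own side information,
are added modulo a prime $q$. The least amount by which the
conditional entropy of the sum exceeds the larger of the two
conditional entropies is determined up to absolute constant factors,
for every prime and every pair of entropies. This is done both for
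classical and for finite-dimensional quantum side information. As a
consequence, one polarization step changes the normalized symmetric
capacity $I$ of a channel with $q$ inputs by at least a constant times
$\min\{I,1-I,1/\ln q\}$. This order is optimal, and answers a question
of Guruswami and Velingker.
\end{abstract}

\section{Introduction and Main Result}
Polar codes \cite{Arikan} are obtained by iterating a transform that
turns two copies of a channel into a worse channel and a better one.
Their finite-length behavior depends on how far apart these two
channels are. We study this distance, and the entropy inequality
behind it, for input alphabets $\Zq$ of prime size $q$.

Entropies will be in nats, and we put $\Lambda=\ln q$. We write
$f\lesssim g$ if $f\le Cg$ for an \emph{absolute} constant $C$, and
$f\asymp g$ if $f\lesssim g\lesssim f$. Implied constants never depend
on $q$, on the entropies, or on the size of the side information.

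Let $W$ be a channel with input alphabet $\Zq$, whose output is a
classical symbol or a state of a finite-dimensional quantum system.
Let $I(W)\in[0,1]$ be the mutual information between a uniform input
and the output, divided by $\Lambda$. If independent uniform inputs
$X_1,X_2$ to two copies of $W$ produce the outputs $B_1,B_2$, then the
two new channels are
$$
W^-\colon X_1+X_2\to B_1B_2,\qquad W^+\colon X_2\to(B_1B_2,X_1+X_2),
$$
and $I(W^-)+I(W^+)=2I(W)$. After $n$ steps there are $2^n$ channels
$W^{\mathbf s}$, $\mathbf s\in\{-,+\}^n$. All but a vanishing fraction
of them are almost perfect or almost useless; see \cite{Arikan,STA}
for classical outputs and \cite{WildeGuha,NasserRenes} for quantum
outputs. We will obtain the following quantitative form of this fact.

\begin{theorem}
\label{thm:polarization}
There is an absolute constant $c>0$ such that for every prime $q$,
every channel $W$ as above, and all $0<\delta<\frac12$ and $n\ge0$,
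$$
\frac1{2^n}\#\big\{\mathbf s\in\{-,+\}^n\colon
I(W^{\mathbf s})\in(\delta,1-\delta)\big\}
\le\delta^{-1/2}e^{-cn/(\ln q)^2}.
$$
\end{theorem}

\c Sa\c so\u glu \cite{Sasoglu} proposed to derive polarization
directly from a lower bound on $I(W)-I(W^-)$. He showed for classical
channels that this difference is at least some $\epsilon(\delta)>0$,
which depends also on $q$, whenever $I(W)\in(\delta,1-\delta)$.
Guruswami and Velingker \cite{GV} strengthened the bound to
$\alpha(q)I(W)(1-I(W))$. They placed the best $\alpha(q)$ between
$q^{-O(1)}$ and $O(1/\ln q)$, and asked for its true order
\cite[Remark~1]{GV}. The next theorem gives $\alpha(q)\asymp1/\ln q$,
even when quantum outputs are allowed.

\begin{theorem}
\label{thm:channel}
For every prime $q$ and every channel $W$ as above,
$$
I(W)-I(W^-)=I(W^+)-I(W)\gtrsim\min\Big\{I(W),\,1-I(W),\,\frac1{\ln q}\Big\}.
$$
For every prime $q$ and every value of $I(W)$, some classical channel
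satisfies the reverse inequality $\lesssim$.
\end{theorem}

The main result of \cite{Sasoglu} is more general than its channel
version, and so is ours. A \emph{source} $(X,B)$ is a state
$\sum_{x\in\Zq}|x\rangle\langle x|\otimes\tau_x$, where the $\tau_x$
are positive semidefinite matrices whose traces add up to one. It is
\emph{classical} if the $\tau_x$ commute, so that $B$ is an ordinary
random variable.\footnote{The classical statements extend to arbitrary
alphabets for $B$ by finely quantizing the posterior distribution of
$X$, since all our bounds are continuous in the entropies.} For
$0<h_2\le h_1<\Lambda$, let $\GQ(h_1,h_2)$ be the infimum of the
\emph{gain}
$$
H(X_1+X_2\mid B_1B_2)-h_1
$$
over all pairs of independent sources with $H(X_i\mid B_i)=h_i$. Let
$\GC(h_1,h_2)$ be the same infimum over classical sources. Lemma~1 of
\cite{Sasoglu} says that $\GC/\Lambda$ is bounded below by some
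$\epsilon(\delta)>0$ when $h_1/\Lambda$ and $h_2/\Lambda$ lie in
$(\delta,1-\delta)$.

For $q=2$, Mrs.~Gerber's lemma \cite{WynerZiv} gives $\GC$ exactly.
For large primes and no side information, Gavalakis, Goh and
Kontoyiannis \cite{GGK} and Wang \cite{Wang} extended a theorem of Tao
\cite{Tao}: far from both ends of the entropy range, the entropy of
the sum exceeds the \emph{mean} of $h_1$ and $h_2$ by almost half a
bit. This says nothing about the gain once $h_1-h_2$ exceeds one bit.
A gain over the larger entropy is proved in \cite[Theorem~1.4]{GKSW}
for connected compact abelian groups. With quantum side information,
Hirche and Reeb \cite{HircheReeb} proved a lower bound for uniform
bits, whose order at small equal entropies $h$ is $h/\ln(1/h)$. They
conjectured that for $q=2$ one has $\GQ=\GC$ when $h_1+h_2\le\ln2$,
the other values of $\GQ$ being given by a reflection.

Our main result determines both functions up to absolute constants.
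Put $\ell(x)=\max\{1,\ln(1/x)\}$ and
$$
\Phi(h_1,h_2)=e^{-2(h_1-h_2)}\,\min\{1,h_2\}\,\min\{1,\Lambda-h_1\}\,
\frac{\ell(h_1)}{\ell(h_2)}.
$$

\begin{theorem}
\label{thm:main}
For every prime $q$ and all $0<h_2\le h_1<\Lambda$,
$$
\GC(h_1,h_2)\asymp\Phi(h_1,h_2),\qquad
\GQ(h_1,h_2)\asymp
\begin{cases}
\Phi(h_1,h_2)&\text{if }h_1+h_2\le\Lambda,\\
\Phi(\Lambda-h_2,\Lambda-h_1)&\text{if }h_1+h_2\ge\Lambda.
\end{cases}
$$
\end{theorem}

Thus the conjecture of Hirche and Reeb, and its analogue for every
prime, hold up to one absolute constant factor in the gain. The
theorem also gives the order of the best constant in
\c Sa\c so\u glu's lemma, jointly in $\delta$ and $q$.

\begin{corollary}
\label{cor:epsilon}
Let $q$ be prime and $0<\delta<\frac12$. Let $\epsilon_q(\delta)$ be
the infimum of $\GC/\Lambda$, or of $\GQ/\Lambda$, over
$\delta\Lambda<h_2\le h_1<(1-\delta)\Lambda$. In both cases,
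$$
\epsilon_q(\delta)\asymp\frac{q^{4\delta-2}}{\ln q}\cdot
\frac{\min\{1,\delta\ln q\}^2}{\ell(\delta\ln q)}.
$$
\end{corollary}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. The other
statements follow from it quickly.

\begin{proof}[Proof of Corollary~\ref{cor:epsilon}]
Put $a=\delta\Lambda$. The region in question is invariant under
$(h_1,h_2)\mapsto(\Lambda-h_2,\Lambda-h_1)$, and on it
$\Phi\ge q^{4\delta-2}\min\{1,a\}^2/\ell(a)$. As
$(h_1,h_2)\to(\Lambda-a,a)$, the function $\Phi$ tends to this bound
multiplied by $\ell(\Lambda-a)<2$. Finally, $\GQ\le\GC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
Put $h=\Lambda(1-I(W))$. Then $\Lambda(I(W)-I(W^-))$ is the gain of
two sources of entropy $h$. It lies between $0$ and
$\min\{h,\Lambda-h\}$, so we may assume $0<h<\Lambda$. The lower bound
follows from
$$
\Phi(h,h)=\Phi(\Lambda-h,\Lambda-h)\asymp\min\{1,h,\Lambda-h\},
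$$
where we used $\max\{h,\Lambda-h\}\ge\frac12\ln2$. For the converse,
let $W$ add noise of entropy $h$ supported on $\{0,\dotsc,m-1\}$,
where $m=\lceil e^h\rceil$. The gain is then at most
$\ln(2m-1)-h\le\ln3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:polarization}}
As in \cite{GV}, we follow the potential $f(x)=\sqrt{x(1-x)}$. Write
$I(W)=x$ and $I(W^\pm)=x\pm\epsilon$. By Theorem~\ref{thm:channel},
$\epsilon\ge\theta\min\{x,1-x\}$ for a number $\theta\asymp1/\Lambda$
in $(0,1)$ that does not depend on $W$. Hence
\begin{align*}
\Big(\frac{f(x+\epsilon)+f(x-\epsilon)}2\Big)^2
&=\frac{x(1-x)-\epsilon^2+\sqrt{(x^2-\epsilon^2)((1-x)^2-\epsilon^2)}}2\\
&\le f(x)^2\,\frac{1+\sqrt{1-\theta^2}}2\le f(x)^2e^{-\theta^2/4}.
\end{align*}
By induction, the average of $f(I(W^{\mathbf s}))$ over
$\mathbf s\in\{-,+\}^n$ is at most $\frac12e^{-n\theta^2/8}$. Since
$f\ge\sqrt{\delta/2}$ on $(\delta,1-\delta)$, Markov's inequality
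gives the theorem.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
We first express the gain as the information that one channel adds to
another. We then bound it in two ways, through hypothesis tests
(Lemma~\ref{lem:or}) and through a trace inequality combined with the
Cauchy--Davenport theorem (Lemma~\ref{lem:local}). Together these
bounds settle the case of entropies away from $0$ and $\Lambda$
(Lemma~\ref{lem:bulk}). The ends of the range are reached by using a
channel repeatedly. We fix the constants
$$
c_0=10^{-6},\qquad\eta=c_0/20.
$$

A \emph{covariant channel} $V$ maps $t\in\Zq$ to the state
$\rho_t=U^t\rho\,U^{-t}$, where $U$ is unitary and $U^q=1$. It is
classical if the $\rho_t$ commute. With
$\bar\rho=\frac1q\sum_t\rho_t$, put
$$
\chi(V)=D(\rho\|\bar\rho)=H(\bar\rho)-H(\rho),\qquad H(V)=\Lambda-\chi(V).
$$
Thus $H(V)$ is the entropy of a uniform input $T$ given the output.
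The channel $V_1\otimes V_2$ sends the \emph{same} input through $V_1$
and $V_2$, and is again covariant. Define
$$
\Gamma(V_1,V_2)=H(V_2)-H(V_1\otimes V_2)=\chi(V_1\otimes V_2)-\chi(V_2).
$$

\begin{lemma}
\label{lem:reduction}
The following hold, with no assumption on the order of $h_1$ and $h_2$.
\begin{enumerate}
\item[(i)] Given independent sources with entropies $h_1,h_2$, there
are covariant channels with $H(V_i)=h_i$ and
\begin{equation}
\label{eq:gain}
\Gamma(V_1,V_2)=H(X_1+X_2\mid B_1B_2)-h_1.
\end{equation}
They are classical if the sources are.
\item[(ii)] Given covariant channels $V_1,V_2$, there are independent
sources with $h_1=\chi(V_2)$ and $h_2=\chi(V_1)$ that satisfy
\eqref{eq:gain}.
\item[(iii)] $\Gamma(V_1^{\otimes k},V_2)\le k\,\Gamma(V_1,V_2)$ for
all $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $V_1$ output $(T+X_1,B_1)$ and let $V_2$ output $(T-X_2,B_2)$.
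Then $H(V_i)=h_i$, and
$$
H(V_1\otimes V_2)=H(X_2\mid X_1+X_2,B_1B_2)=h_1+h_2-H(X_1+X_2\mid B_1B_2).
$$

(ii) For a covariant channel $V$, write $U=\sum_j\zeta^jP_j$, where
$\zeta=e^{2\pi i/q}$ and the $P_j$ are spectral projections. Then
$\bar\rho=\sum_jP_j\rho P_j$. The matrix $\tau_j=\sqrt\rho P_j\sqrt\rho$
has the same eigenvalues as $P_j\rho P_j$, and $\sum_j\tau_j=\rho$. So
the source $(\tau_j)$ has conditional entropy
$H(\bar\rho)-H(\rho)=\chi(V)$. The spectral projections of a product
of two channels are $\sum_{j'+j''=j}P'_{j'}\otimes P''_{j''}$, so the
source of the product is the sum of the two sources. Take for
$(X_1,B_1)$ the source of $V_2$, and for $(X_2,B_2)$ that of $V_1$.

(iii) Let $C_1,\dotsc,C_k$ be the outputs of the copies of $V_1$, let
$\rho$ be the state of $V_1$, and let $C$ be the output of $V_2$. The
left side is $H(C_1\dotsm C_k\mid C)-kH(\rho)$. By strong
subadditivity, this is at most $k[H(C_1\mid C)-H(\rho)]$.
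\end{proof}

Applying (i) and then (ii) gives
$\GQ(\Lambda-h_2,\Lambda-h_1)\le\GQ(h_1,h_2)$. The reflection is an
involution, so
\begin{equation}
\label{eq:reflection}
\GQ(h_1,h_2)=\GQ(\Lambda-h_2,\Lambda-h_1).
\end{equation}
Applying (ii) and then (i) gives, for each pair $V_1,V_2$, a
\emph{dual pair} $V_1',V_2'$ with
\begin{equation}
\label{eq:dual}
H(V_1')=\chi(V_2),\qquad H(V_2')=\chi(V_1),\qquad
\Gamma(V_1',V_2')=\Gamma(V_1,V_2).
\end{equation}

\begin{remark}
This is a form of the channel duality of Renes \cite{Renes}. Its use
for information combining, with $q=2$, is due to \cite{HircheReeb}.
\end{remark}

A \emph{test} for $V$ is a matrix $0\le A\le1$, and
$a(t)=\Tr A\rho_t$ is the probability that it accepts on input $t$.
Put $E_\gamma(\rho\|\sigma)=\Tr(\rho-\gamma\sigma)_+=\max_A\Tr A(\rho-\gamma\sigma)$.
We will use Frenkel's formula \cite{Frenkel}, in the form given in
\cite{HircheTomamichel}: for any two states,
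\begin{equation}
\label{eq:frenkel}
D(\rho\|\sigma)=\int_1^\infty\Big(\frac{E_\gamma(\rho\|\sigma)}\gamma
+\frac{E_\gamma(\sigma\|\rho)}{\gamma^2}\Big)d\gamma.
\end{equation}
For $v\in\mathbb R$ and $\gamma\ge0$, define
$$
y(v)=E_{e^v}(\rho\|\bar\rho),\qquad
M(\gamma)=\min_A\Big\{\gamma\big(1-a(0)\big)+\sum_{t\ne0}a(t)\Big\}.
$$
The function $y$ is continuous and nonincreasing, takes values in
$[0,1]$, and vanishes for $v\ge\Lambda$. The function $M$ is concave
and nondecreasing, with $0\le M(\gamma)\le\min\{\gamma,q-1\}$. Let
$\beta$ be its right derivative, and put $b(u)=\beta(e^u-1)$ for
$u\ge0$. Then $b$ is nonincreasing and right-continuous with values in
$[0,1]$, and $M(\gamma)\ge\gamma\beta(\gamma)$. Wherever $M$ is
differentiable, an optimal test has $1-a(0)=\beta(\gamma)$.

\begin{lemma}
\label{lem:integrals}
Every covariant channel satisfies
$$
\int_0^\infty y(v)\,dv\le\chi(V)\le y(0)+\int_0^\infty y(v)\,dv,
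$$
$$
H(V)=\int_0^\infty\frac{M(\gamma)}{(1+\gamma)^2}\,d\gamma
=\int_0^\infty\frac{\beta(\gamma)}{1+\gamma}\,d\gamma=\int_0^\infty b(u)\,du.
$$
\end{lemma}
\begin{proof}
The first line follows from \eqref{eq:frenkel}, since
$E_\gamma(\bar\rho\|\rho)\le y(0)$ for $\gamma\ge1$. For the second,
put $\lambda=1+\gamma$, so that
$M(\gamma)=\lambda-1-\Tr(\lambda\rho-q\bar\rho)_+$. This equals
$\lambda-1-\lambda E_{q/\lambda}(\rho\|\bar\rho)$, and also
$q-1-qE_{\lambda/q}(\bar\rho\|\rho)$. Integrate against
$\lambda^{-2}d\lambda$, using the first form on $[1,q]$ and the second
on $[q,\infty)$. By \eqref{eq:frenkel}, the result is
$\Lambda-D(\rho\|\bar\rho)$. The other two expressions follow by
integration by parts and a change of variable.
\end{proof}

From now on, unless stated otherwise, the symbols $\rho_t$ and $y$
refer to $V_1$. The outputs of $V_2$ are $\sigma_t$, and $M,\beta,b$
refer to $V_2$. We abbreviate
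$$
d=\chi(V_1),\qquad h=H(V_2),\qquad\Gamma=\Gamma(V_1,V_2),
$$
and put $\kappa(x)=\min\{1,e^{2(x-\Lambda)}\}$ and
$\psi(x)=\min\{1,x\}/\ell(x)$.

\begin{lemma}
\label{lem:or}
Every test for $V_1$ satisfies
\begin{equation}
\label{eq:or1}
\Gamma\ge\int_0^\infty\Big(\gamma\beta(\gamma)a(0)-\sum_{t\ne0}a(t)\Big)_+
\frac{d\gamma}{(1+\gamma)^2}.
\end{equation}
Moreover, with the integrand taken as zero where $b(u)=0$,
\begin{equation}
\label{eq:or2}
\Gamma\ge\int_0^\infty b(u)\,y\big(\Lambda-u-\ln b(u)\big)\,du.
\end{equation}
\end{lemma}
\begin{proof}
Let $M_{12}$ be the function $M$ of $V_1\otimes V_2$. Then
$M_{12}\le M$, and $\Gamma=\int_0^\infty(M-M_{12})(1+\gamma)^{-2}d\gamma$.
Apply the given test to the output of $V_1$ and an optimal test for
$M(\gamma)$ to the output of $V_2$, and accept if either accepts. For
almost every $\gamma$, and for all tests, this gives
$$
M(\gamma)-M_{12}(\gamma)\ge\gamma\beta(\gamma)a(0)-\sum_{t\ne0}a(t)
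\ge(1+\gamma)\beta(\gamma)\Tr A\rho-q\Tr A\bar\rho.
$$
The first inequality yields \eqref{eq:or1}. Maximizing the last
expression over $A$ and putting $1+\gamma=e^u$ yields \eqref{eq:or2}.
\end{proof}

\begin{lemma}
\label{lem:cutoff}
Let $Z(t)=\Tr\sqrt{\rho_0}\sqrt{\rho_t}$. There is a probability
distribution $\mu$ on $\Zq$ such that
\begin{equation}
\label{eq:cutoff}
\Gamma\ge\sum_t\mu(t)\big(1-Z(t)\big)
\end{equation}
and, for every $S\subset\Zq$ and $\gamma\ge0$,
\begin{equation}
\label{eq:mutail}
(1+\gamma)\mu(S^c)\ge M(\gamma)-|S|+1.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\rho$ and $\sigma$ are invertible. The general
case follows by mixing in a little of the maximally mixed state and
taking a limit point of the resulting distributions $\mu$, because
$\Gamma$, $Z$ and $M$ are continuous in the states.

The positive matrices
$$
\Pi_x=\frac1q\int_0^\infty(\bar\sigma+r)^{-1}\sigma_x(\bar\sigma+r)^{-1}dr,
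\qquad x\in\Zq,
$$
add up to the identity. By covariance, $\Tr\Pi_x\sigma_t=\mu(x-t)$ for
a probability distribution $\mu$. The test $\sum_{x\in S}\Pi_x$ has
$a(0)=\mu(S)$ and $\sum_ta(t)=|S|$, which proves \eqref{eq:mutail}.

We use two theorems of Lieb \cite{Lieb}. First,
$R\mapsto\Tr\exp(K+\ln R)$ is concave on positive definite matrices
for each Hermitian $K$. Second, for positive definite $R,R',R''$,
$$
\Tr\exp(\ln R-\ln R'+\ln R'')\le\int_0^\infty\Tr R(R'+r)^{-1}R''(R'+r)^{-1}dr.
$$
Omitting identity factors, put
$$
\omega=\frac1q\sum_t\rho_t\otimes\sigma_t,\qquad
R=\frac1q\sum_t\sqrt{\rho_t}\otimes\sigma_t,\qquad
K=\tfrac12(\ln\omega-\ln\bar\sigma).
$$
For each $t$ we have
$\Gamma=D(\rho_t\otimes\sigma_t\|\omega)-D(\sigma_t\|\bar\sigma)
=\Tr(\rho_t\otimes\sigma_t)(\ln\rho_t-2K)$. The Peierls--Bogoliubov
inequality therefore gives
$$
e^{-\Gamma/2}\le\Tr\exp\big(K+\ln(\sqrt{\rho_t}\otimes\sigma_t)\big).
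$$
Average over $t$. By Lieb's first theorem, followed by the
Golden--Thompson and Cauchy--Schwarz inequalities,
$$
e^{-\Gamma/2}\le\Tr\exp(K+\ln R)
\le\Tr\big[\sqrt\omega\,\exp(\ln R-\tfrac12\ln\bar\sigma)\big]
\le\big[\Tr\exp(2\ln R-\ln\bar\sigma)\big]^{1/2}.
$$
Lieb's second theorem now gives
$$
e^{-\Gamma}\le\frac1q\sum_{x,t}Z(x-t)\Tr\Pi_x\sigma_t=\sum_t\mu(t)Z(t).
$$
Since $\Gamma\ge1-e^{-\Gamma}$, we obtain \eqref{eq:cutoff}.
\end{proof}

\begin{remark}
When $V_2$ is useless, the last display is the cutoff rate bound of
\cite{Holevo}. The Peierls--Bogoliubov and Golden--Thompson
inequalities were used to bound conditional mutual information in
\cite{CarlenLieb,ZhangWu}. The measurement $(\Pi_x)$ is the decoder of
\cite{BeigiTomamichel}.
\end{remark}

Primality enters only through the next lemma. The idea of controlling
level sets in this way goes back to Hal\'asz \cite{Halasz}.

\begin{lemma}
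\label{lem:cd}
Let $N\colon\Zq\to[0,\infty)$ be subadditive with $N(0)=0$, and let
$r>0$. If $S=\{t\colon N(t)\le r\}$ is not all of $\Zq$, then for
every integer $k\ge1$ there are fewer than $|S|/k$ nonzero $t$ with
$N(t)\le r/k$.
\end{lemma}
\begin{proof}
The $k$-fold sumset of $S'=\{t\colon N(t)\le r/k\}$ lies in $S$. By
the Cauchy--Davenport theorem it has at least
$\min\{q,k(|S'|-1)+1\}$ elements. As $|S|<q$, we get
$k(|S'|-1)<|S|$.
\end{proof}

\begin{lemma}
\label{lem:local}
For all $u,v\ge\eta$,
$$
\Gamma\gtrsim b(u)\,y(v)\,\min\big\{1,\,b(u)e^{u+v-\Lambda}\big\}^2.
$$
\end{lemma}
\begin{proof}
Assume $b(u),y(v)>0$. Put $\gamma=e^u-1$,
$n=\lceil\gamma b(u)/2\rceil$ and $m=\lceil(e^v-1)/2\rceil$, so that
$3n\ge b(u)e^u$ and $3m\ge e^v$. From \eqref{eq:mutail} and
$M(\gamma)\ge\gamma b(u)$ we get
\begin{equation}
\label{eq:muspread}
\mu(S^c)\ge w:=\tfrac12(1-e^{-u})b(u)\qquad\text{whenever }|S|\le n.
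\end{equation}

Conjugation by $U$ is unitary for the Hilbert--Schmidt inner product.
So there is an orthogonal decomposition $\sqrt\rho=\sum_{j\in\Zq}F_j$
with $UF_jU^{-1}=\zeta^jF_j$. The numbers $\nu(j)=\|F_j\|_2^2$ form a
probability distribution, and
$$
Z(t)=\sum_j\nu(j)\cos\frac{2\pi jt}q,\qquad\bar\rho=\sum_jF_jF_j^*.
$$
If $|S|\le m$, then every test $A$ satisfies
$$
\sqrt{\Tr A\rho}=\|\sqrt A\sqrt\rho\|_2
\le\sum_{j\in S}\|\sqrt AF_j\|_2+\sqrt{\nu(S^c)}
\le\sqrt{m\Tr A\bar\rho}+\sqrt{\nu(S^c)}.
$$
Since $m\le(e^v+1)/2<e^v$, the Cauchy--Schwarz inequality turns this
into $\Tr A\rho\le e^v\Tr A\bar\rho+\nu(S^c)/(1-me^{-v})$. Hence
$$
\nu(S^c)\ge w':=\tfrac12(1-e^{-v})y(v)\qquad\text{whenever }|S|\le m.
$$

We claim that $\sum_{t\ne0}\min\{\mu(t),w/n\}\ge w$. This is clear if
at least $n$ nonzero elements have $\mu(t)\ge w/n$. Otherwise, apply
\eqref{eq:muspread} to the set consisting of those elements and $0$.
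Normalizing, we obtain a distribution $\mu'$ on $\Zq\setminus\{0\}$
with $\mu'\le1/n$ and $w\mu'\le\mu$. In the same way there is a
distribution $\nu'$ on $\Zq\setminus\{0\}$ with $\nu'\le1/m$ and
$w'\nu'\le\nu$. By \eqref{eq:cutoff},
$$
\Gamma\ge ww'\sum_t\mu'(t)N(t)^2,\qquad\text{where}\quad
N(t)^2=\sum_j\nu'(j)\Big(1-\cos\frac{2\pi jt}q\Big)
=\frac12\sum_j\nu'(j)|1-\zeta^{jt}|^2.
$$

The function $N$ is subadditive by Minkowski's inequality. The set
$\{N\le\frac12\}$ is not all of $\Zq$, because the average of $N^2$ is
$1$. On this set $|\sum_j\nu'(j)\zeta^{jt}|\ge\frac34$, so by
Parseval's identity the set has at most $2q/m$ elements. Apply
Lemma~\ref{lem:cd} with $k=\lceil4q/(nm)\rceil$. It shows that fewer
than $n/2$ nonzero elements have $N(t)\le1/(2k)$, and these carry at
most half the mass of $\mu'$. Therefore
$$
\Gamma\ge\frac{ww'}{8k^2}\ge\frac{ww'}{200}\min\Big\{1,\frac{nm}q\Big\}^2,
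$$
which implies the lemma.
\end{proof}

\begin{lemma}
\label{lem:bulk}
If $d\ge c_0$ and $h\ge c_0$, then $\Gamma\gtrsim\kappa(d+h)$.
\end{lemma}
\begin{proof}
Put $\alpha=\int_\eta^\infty b$, $\alpha'=\int_\eta^\infty y$ and
$c_1=\eta c_0/4$. Lemma~\ref{lem:integrals} gives $\alpha\ge h-\eta$
and $\alpha'\ge d-y(0)-\eta$. If $y(0)\le c_0/2$, it follows that
$\alpha'\ge c_0/4$. Otherwise
$y(2\eta)\ge y(0)-(e^{2\eta}-1)\ge c_0/4$, so that $\alpha'\ge c_1$.
In both cases,
\begin{equation}
\label{eq:alphas}
\alpha,\alpha'\ge c_1,\qquad\alpha+\alpha'\ge d+h-2.
\end{equation}

Let $\xi,\xi'$ be independent and uniform on $(0,1)$. Define
nonnegative random variables $L,L'$ by requiring, for $u,v\ge0$,
$$
L>u\iff\xi<b(u),\qquad L'>v\iff\xi'<y(v).
$$
Note that $L'\le\Lambda$. The event $\cE=\{L>\eta,\ L'>\eta\}$ has
probability $pp'>0$, where $p=b(\eta)$ and $p'=y(\eta)$. Put
$$
Y=L+L'+\ln\xi-\Lambda,\qquad Y'=Y+\tfrac12\ln(\xi\xi'),\qquad
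\phi(x)=\ln(1+e^{2x}).
$$
We will show that
\begin{equation}
\label{eq:convex}
\E[\phi(Y');\cE]\lesssim\Gamma.
\end{equation}

Suppose first that $\cE$ occurs and $Y\le1$. Letting $u\uparrow L$ and
$v\uparrow L'$ in Lemma~\ref{lem:local}, we find
$$
\Gamma\gtrsim\xi\xi'\min\{1,e^{2Y}\}\ge e^{-2}e^{2Y'}\ge e^{-2}\phi(Y').
$$
If instead $Y>1$, then $\phi(Y')\le\phi(Y)\le3Y$. So it remains to
bound $\E[Y_+;\cE]$. Suppose that $\cE$ occurs and $L-Y<u<L$. Then
$u>0$, since $L-Y=\Lambda-L'-\ln\xi>0$. Thus $\xi<b(u)$, and
$$
\Lambda-u-\ln b(u)<\Lambda-u-\ln\xi<L'.
$$
As $L'>0$ and $y$ is nonincreasing, this implies
$\xi'<y(\Lambda-u-\ln b(u))$. Fubini's theorem and \eqref{eq:or2} give
$\E[Y_+;\cE]\le\Gamma$, and \eqref{eq:convex} follows.

Next, put $z=\alpha(1/p-1)+\alpha'(1/p'-1)\ge0$ and
$\Delta=(\Lambda-\alpha-\alpha')_+$. By \eqref{eq:alphas}, both $1/p$
and $1/p'$ are at most $1+z/c_1$. Given $\cE$, the mean of $L$ is
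$\eta+\alpha/p$ and that of $\ln\xi$ is $\ln p-1$, and similarly for
$L'$ and $\xi'$. Hence, for an absolute constant $C>0$,
$$
\E[Y'\mid\cE]\ge z-\Delta-2\ln(1+z/c_1)-2\ge z/2-\Delta-C.
$$
Also, $\alpha'\le\Lambda p'$ and $\Lambda\le\alpha+\alpha'+\Delta$, so
$$
\frac1{pp'}=\frac1{p'}+\frac{1/p-1}{p'}
\le1+\frac z{c_1}+\frac{z\Lambda}{\alpha\alpha'}\lesssim(1+z)(1+\Delta).
$$
The function $\phi$ is convex and increasing, and
$\phi(x-C)\ge e^{-2C}\phi(x)$. Jensen's inequality in
\eqref{eq:convex} therefore gives
$$
\Gamma\gtrsim\frac{\ln(1+e^{z-2\Delta})}{(1+z)\min\{1+z,1+\Delta\}}.
$$
If $z\le2\Delta$, the numerator is at least $\frac12e^{z-2\Delta}$,
and $e^z\gtrsim(1+z)^2$. If $z>2\Delta$, the numerator is at least
$\frac12(1+z-2\Delta)\ge\frac12(1+z)/(1+2\Delta)$. In both cases
$\Gamma\gtrsim e^{-2\Delta}=\kappa(\alpha+\alpha')$, and
\eqref{eq:alphas} completes the proof.
\end{proof}

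We now turn to the ends of the range, starting with almost perfect
channels.

\begin{lemma}
\label{lem:small}
Let $x=H(V_1)$. If $0<h\le x\le c_0$, then
$\Gamma\gtrsim h\,\ell(x)/\ell(h)$.
\end{lemma}
\begin{proof}
We first show that $H(V_1^{\otimes2j})\le x^{j/2}$ for all $j\ge1$.
Let $M_k$ be the function $M$ of $V_1^{\otimes k}$. Since
$M_1(\gamma')\ge M_1(\gamma)\min\{1,\gamma'/\gamma\}$,
Lemma~\ref{lem:integrals} gives
$M_1(\gamma)\le x\gamma/\ln(1+\gamma)$. In particular,
$M_1(1)\le\frac32x$.

Apply an optimal test for $M_1(1)$ to each of $2j$ outputs, and accept
if at least $j$ of these tests accept. An event of probability
$\theta$ occurs at least $j$ times in $2j$ independent trials with
probability at most $(4\theta)^j$. Hence
$$
M_{2j}(\gamma)\le(1+\gamma)(6x)^j.
$$
Alternatively, for $\gamma>1$, apply an optimal test for
$M_1(\sqrt\gamma)$ to each output, and accept if any of them accepts.
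This gives
$$
M_{2j}(\gamma)\le\gamma(2x/\ln\gamma)^{2j}+2j\sqrt\gamma.
$$
Use the first bound for $\gamma\le x^{-2j}$ and the second for larger
$\gamma$. By Lemma~\ref{lem:integrals} and $x\le10^{-6}$,
$$
H(V_1^{\otimes2j})\le3j(6x)^j\ln\frac1x+(2x)^{2j}+4jx^j
\le\Big(48x\ln\frac1x\Big)^j\le x^{j/2}.
$$

Now take $j=\lceil2\ln(2/h)/\ln(1/x)\rceil\lesssim\ell(h)/\ell(x)$. By
Lemma~\ref{lem:reduction}(iii),
$$
2j\,\Gamma\ge\Gamma(V_1^{\otimes2j},V_2)\ge h-H(V_1^{\otimes2j})\ge h/2,
$$
as required.
\end{proof}

\begin{lemma}
\label{lem:strong}
If $d\ge c_0$ and $h>0$, then $\Gamma\gtrsim\psi(h)\kappa(d+h)$.
\end{lemma}
\begin{proof}
Passing to the dual pair \eqref{eq:dual} exchanges $d$ and $h$. So it
suffices to show that $\Gamma\gtrsim\psi(d)\kappa(d+h)$ when $h\ge c_0$
and $d>0$. By Lemma~\ref{lem:bulk}, we may assume $d<c_0$. As long as
$\chi(V_1^{\otimes k})\le c_0$, Lemma~\ref{lem:small} applies to the
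dual of the pair $V_1,V_1^{\otimes k}$, and gives
$$
\chi(V_1^{\otimes(k+1)})-\chi(V_1^{\otimes k})
=\Gamma(V_1,V_1^{\otimes k})\gtrsim\psi(d).
$$
Hence $\chi(V_1^{\otimes k})\ge c_0$ for some $k\lesssim1/\psi(d)$.
Lemmas~\ref{lem:reduction}(iii) and~\ref{lem:bulk} then give
$k\Gamma\ge\Gamma(V_1^{\otimes k},V_2)\gtrsim\kappa(d+h)$.
\end{proof}

It remains to treat an almost useless $V_1$. Repeating it about
$1/\psi(d)$ times, as in the last proof, would lose a factor $\ell(d)$.
The next lemma will be used to avoid this loss for quantum outputs.

\begin{lemma}
\label{lem:test}
Suppose that $0<h\le d<c_0$ and $\int_1^\infty y(v)\,dv<d/2$. Then for
some $k\lesssim q^2\ell(h)/d$, the channel $V_1^{\otimes k}$ has a
test with $a(0)\ge\frac12$ and $\sum_{t\ne0}a(t)\le h/4$.
\end{lemma}
\begin{proof}
\emph{Step 1: some shift of $\rho$ is far from $\rho$.} For two states
$\rho,\rho'$ with midpoint $\tau$, let
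$J(\rho,\rho')=\frac12D(\rho\|\tau)+\frac12D(\rho'\|\tau)$. By
\eqref{eq:frenkel} and the substitution $\lambda=2\gamma/(1+\gamma)$,
$$
D(\rho\|\tau)\ge\int_1^2E_\lambda(\rho\|\tau)\frac{d\lambda}\lambda
=\int_1^\infty\frac{E_\gamma(\rho\|\rho')}{\gamma(1+\gamma)^2}\,d\gamma.
$$
Thus $J(\rho,\bar\rho)\ge F/28$, where
$F=\int_1^e[E_\gamma(\rho\|\bar\rho)+E_\gamma(\bar\rho\|\rho)]\,d\gamma/\gamma$.
The hypothesis, \eqref{eq:frenkel}, and the monotonicity of $E_\gamma$
in $\gamma$ give
$$
\frac d2\le\int_1^e\frac{E_\gamma(\rho\|\bar\rho)}\gamma\,d\gamma
+\int_1^\infty\frac{E_\gamma(\bar\rho\|\rho)}{\gamma^2}\,d\gamma\le2F.
$$
Since $J$ is jointly convex, some $t_*$ has $J(\rho,\rho_{t_*})\ge d/112$.

\emph{Step 2: passage to a R\'enyi quantity.} Put $s=1/(32\ell(h))$ and
$$
Q(\rho,\omega)=\Tr\rho^{1-s}\omega^s,\qquad
\varrho(\rho,\rho')^2=1-\Tr\Big(\frac{\rho^{1-s}+\rho'^{\,1-s}}2\Big)^{1/(1-s)}.
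$$
Sra \cite[Corollary~3.4]{Sra} proved that for $1<p<2$, the square root
of $\frac12\Tr R^p+\frac12\Tr R'^{\,p}-\Tr(\frac{R+R'}2)^p$ is a
metric on positive definite matrices. By continuity, $\varrho$
satisfies the triangle inequality on all states. By H\"older's
inequality and its case of equality,
\begin{equation}
\label{eq:holder}
\min_\omega\Big[1-\frac{Q(\rho,\omega)+Q(\rho',\omega)}2\Big]
=1-(1-\varrho^2)^{1-s}\in\big[\varrho^2/2,\ \varrho^2\big],
\end{equation}
where $\omega$ ranges over states and $\varrho=\varrho(\rho,\rho')$.
We claim that
\begin{equation}
\label{eq:sandwich}
1-Q(\rho,\rho')\ge\varrho(\rho,\rho')^2\ge s\big(\tfrac12J(\rho,\rho')-3h^2\big).
\end{equation}
The first inequality follows by taking $\omega=\rho'$ in
\eqref{eq:holder}. For the second, we use
\begin{equation}
\label{eq:scalar}
\frac{1-e^{-sx}}s\ge\frac{x+1-e^{-x}}2-e^{x-1/(8s)},\qquad x\in\mathbb R.
\end{equation}
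For $x\le0$ this follows by comparing power series in $-x$. For
$0\le x\le1/(4s)$ it follows by comparing derivatives, since there
$1-e^{-sx}\le sx\le(1-e^{-x})/2$. The last term of \eqref{eq:scalar}
is not needed in these two ranges. For larger $x$ the right side is at
most $x-e^{x/2}\le0$.

Let $\omega$ attain the minimum in \eqref{eq:holder}, and put
$\omega'=\omega+h^2\tau$. Then $Q(\rho,\omega')\ge Q(\rho,\omega)$ by
operator monotonicity. Take spectral decompositions
$\rho=\sum_ir_i|e_i\rangle\langle e_i|$ and
$\omega'=\sum_jw_j|f_j\rangle\langle f_j|$. Following
\cite{NussbaumSzkola}, let $L$ equal $\ln(r_i/w_j)$ with probability
$r_i|\langle e_i|f_j\rangle|^2$. Then
$$
\E L=D(\rho\|\omega'),\qquad\E e^{-sL}=Q(\rho,\omega'),\qquad
\E e^{-L}\le1+h^2,\qquad\E e^L=\Tr\rho^2\omega'^{-1}\le2h^{-2}.
$$
The last bound holds because $\rho\le2h^{-2}\omega'$; the inverse is
taken on the support. Since $e^{-1/(8s)}=h^4$, taking expectations in
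\eqref{eq:scalar} gives
$$
\frac{1-Q(\rho,\omega)}s\ge\tfrac12D(\rho\|\omega')-\tfrac52h^2.
$$
The same holds for $\rho'$. The mean of $D(\rho\|\omega')$ and
$D(\rho'\|\omega')$ is
$J(\rho,\rho')+D(\tau\|\omega')\ge J(\rho,\rho')-h^2$. This proves
\eqref{eq:sandwich}.

\emph{Step 3: the test.} The function $N(t)=\varrho(\rho,\rho_t)$ is
subadditive, because $\varrho$ is unitarily invariant. By Step~1,
\eqref{eq:sandwich} and $h^2\le c_0d$, we have
$N(t_*)>r:=\sqrt{sd}/16$. List the nonzero elements of $\Zq$ as
$t_1,\dotsc,t_{q-1}$, in nondecreasing order of $N$.
Lemma~\ref{lem:cd}, with the integer $\lceil q/n\rceil$, gives
$N(t_n)\ge rn/(2q)$. By \eqref{eq:sandwich},
$$
Q(\rho,\rho_{t_n})^{k_n}\le\frac1{8n^2}\qquad\text{for}\quad
k_n=\Big\lceil\frac{1024\,q^2\ln(8n^2)}{sd\,n^2}\Big\rceil.
$$
Audenaert et al.\ \cite{Audenaert} proved that
$\min_A[\Tr(1-A)R+\Tr AR']\le\Tr R^{1-s}R'^{\,s}$ for positive
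semidefinite $R,R'$. Take $R=\rho^{\otimes k_n}$ and
$R'=(2/h)\rho_{t_n}^{\otimes k_n}$. As $(2/h)^s\le2$, we obtain a test
on $k_n$ outputs with
$$
1-a_n(0)+\frac2h\,a_n(t_n)\le\frac1{4n^2}.
$$
Run these $q-1$ tests on disjoint groups of outputs, and accept if all
of them accept. Since $\sum_n1/(4n^2)<\frac12$, the combined test has
the stated properties. It uses $k=\sum_nk_n\lesssim q^2/(sd)$ outputs.
\end{proof}

\begin{lemma}
\label{lem:weak}
Let $0<d<c_0$ and $h>0$. If $V_1$ is classical, or if $h\le d$, then
$\Gamma\gtrsim d\,\psi(h)\kappa(d+h)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:reduction}(iii) and~\ref{lem:strong}, the
conclusion holds whenever
\begin{equation}
\label{eq:boost}
\chi(V_1^{\otimes k})\ge c_0\qquad\text{for some }k\lesssim1/d.
\end{equation}

\emph{Case 1: $V_1$ is classical.} Suppose that
$\chi(V_1^{\otimes k})\le c_0$. Let $Y$ and $Y'$ be the outputs of
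$V_1$ and $V_1^{\otimes k}$ on the same uniform input $T$. By
Pinsker's inequality, any two output distributions of
$V_1^{\otimes k}$ are within total variation distance
$\sqrt{2c_0}<\frac12$. The contraction coefficient of a classical
channel for relative entropy is at most the largest such distance
\cite{Cohen}. Hence $I(Y;Y')\le\frac12I(Y;T)=d/2$, and
$$
\chi(V_1^{\otimes(k+1)})-\chi(V_1^{\otimes k})=I(T;Y)-I(Y;Y')\ge d/2.
$$
This proves \eqref{eq:boost}.

\emph{Case 2: $\int_1^\infty y\ge d/2$.} Put $k=\lceil1/d\rceil$, and
let $y_k$ be the function $y$ of $V_1^{\otimes k}$. Fix $v\ge1$ with
$y(v)>0$, and let the test $A$ attain $y(v)$. Then
$\theta:=\Tr A\rho\ge y(v)$ and $\Tr A\bar\rho\le e^{-v}\theta$. Apply
$A$ to $j=\min\{k,\lfloor1/\theta\rfloor\}$ of the $k$ outputs, and
accept if any of these tests accepts. The acceptance probability is at
least $(1-1/e)j\theta$ on input $0$, and at most $e^{-v}j\theta$ on a
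uniform input. Thus
$$
y_k(v-1)\ge(1-2/e)j\theta\ge\tfrac14\min\{ky(v),\tfrac12\}\ge\tfrac1{16}ky(v),
$$
where we used $y(v)\le\int_0^1y\le d\le2/k$. Integrating over $v\ge1$
gives $\chi(V_1^{\otimes k})\ge1/32$, and \eqref{eq:boost} holds.

\emph{Case 3: $h\le d$ and $\int_1^\infty y<d/2$.} Take $k$ and the
test $A$ from Lemma~\ref{lem:test}, and put
$\Gamma_k=\Gamma(V_1^{\otimes k},V_2)$. Restrict the integral in
\eqref{eq:or1} to $\gamma\ge1$. By Lemma~\ref{lem:integrals} and
$\int_0^1\beta=M(1)$,
$$
\Gamma_k\ge\frac14\int_1^\infty\frac{\beta(\gamma)}{1+\gamma}\,d\gamma-\frac h8
\ge\frac h8-\frac{M(1)}4.
$$
On the other hand, for $t\ne0$ the function $Z$ of $V_1^{\otimes k}$
satisfies
$$
\sqrt{2-2Z(t)}\ge
\Big\|\sqrt A\Big(\sqrt{\rho_0^{\otimes k}}-\sqrt{\rho_t^{\otimes k}}\Big)\Big\|_2
\ge\sqrt{a(0)}-\sqrt{a(t)}\ge\tfrac12.
$$
Lemma~\ref{lem:cutoff}, with $S=\{0\}$ and $\gamma=1$, then gives
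$\Gamma_k\ge(1-\mu(0))/8\ge M(1)/16$. The two bounds together imply
$\Gamma_k\ge h/40$. Therefore
$\Gamma\ge\Gamma_k/k\gtrsim d\,\psi(h)/q^2$. This is the claim, since
$\kappa(d+h)\asymp q^{-2}$ in the present case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:reflection} and $\GQ\le\GC$, it suffices to prove two
things. The gain is $\gtrsim\Phi(h_1,h_2)$ whenever the sources are
classical or $h_1+h_2\le\Lambda$, and some classical sources have gain
$\lesssim\Phi(h_1,h_2)$.

\emph{Lower bound.} Take $V_1,V_2$ from Lemma~\ref{lem:reduction}(i).
Then $d=\Lambda-h_1$, $h=h_2$, and
$$
\Phi(h_1,h_2)=\kappa(d+h)\,\psi(h)\,\min\{1,d\}\,\ell(h_1).
$$
If $h_1\le c_0$, the bound follows from Lemma~\ref{lem:small}.
Otherwise $\ell(h_1)\le14$. The bound then follows from
Lemma~\ref{lem:strong} if $d\ge c_0$, and from Lemma~\ref{lem:weak} if
$d<c_0$. The latter applies because $h_1+h_2\le\Lambda$ is the same
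as $h\le d$.

\emph{Upper bound.} Let $X$ be integer valued with distribution
$P(n)=e^{-\lambda n^2}/\vartheta(\lambda)$, where
$\vartheta(\lambda)=\sum_{n\in\mathbb Z}e^{-\lambda n^2}$. Comparison
with the R\'enyi entropy of order $\frac12$ gives
$H(X)\le2\ln\vartheta(\lambda/2)-\ln\vartheta(\lambda)$. By Poisson
summation and comparison with an integral,
$\max\{1,\sqrt{\pi/\lambda}\}\le\vartheta(\lambda)\le1+\sqrt{\pi/\lambda}$.
It follows that
$$
H(X)\le\tfrac12\ln(1/\lambda)+2\quad(\lambda\le1),\qquad
H(X)\le2\big(\vartheta(\lambda/2)-1\big)\le5e^{-\lambda/2}\quad(\lambda\ge1).
$$
Put $x=\min\{h_1,\Lambda-\frac12\}>0$. Choose $\lambda=e^{4-2x}$ if
$x\ge2$, and $\lambda=2\ln(5/x)$ otherwise. Then $H(X)\le x$ and
$\lambda\lesssim e^{-2h_1}\ell(h_1)$.

Let $X'$ be independent of $X$. If $h_2\ge\ln2$, let it be uniform on
$\{0,\dotsc,\lceil e^{h_2}\rceil-1\}$. Otherwise let it be Bernoulli
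with entropy $h_2$ and mean $p<\frac12$. In that case $p\le h_2$ and
$p\ln(1/p)\le h_2$, so $p\le\psi(h_2)$. In both cases $H(X')\ge h_2$
and $\E X'^2\lesssim e^{2h_2}\psi(h_2)$. By data processing,
\begin{align*}
g&:=H\big((X+X')\bmod q\big)-H(X\bmod q)=I\big(X';(X+X')\bmod q\big)\\
&\le\E\,D\big(P(\cdot-X')\,\|\,P\big)=\lambda\,\E X'^2.
\end{align*}

Finally, let $X_1$ equal $X\bmod q$ with probability $\theta_1$ and be
uniform otherwise. Independently, let $X_2$ equal $X'$ with
probability $\theta_2$ and be $0$ otherwise. Let $B_1$ and $B_2$
record which alternatives occurred. The choices
$$
\theta_1=\frac{\Lambda-h_1}{\Lambda-H(X\bmod q)}\le\min\{1,2(\Lambda-h_1)\},
\qquad\theta_2=\frac{h_2}{H(X')}\le1
$$
give $H(X_i\mid B_i)=h_i$. The gain of these sources is
$\theta_1\theta_2\,g\lesssim\Phi(h_1,h_2)$.
\end{proof}

\section{Discussion}
When $h_2$ and $\Lambda-h_1$ are at least $1$, Theorem~\ref{thm:main}
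says that the least gain has order $e^{-2(h_1-h_2)}$. This is also the
order of $\frac12\ln(1+e^{-2(h_1-h_2)})$, the gain given by Shannon's
entropy power inequality on the real line. In this range, neither
reduction modulo $q$ nor quantum side information costs more than a
constant factor. Quantum side information does matter near the upper
end. For $h_2=\Lambda/2$, for example, the theorem gives
$\GC/\GQ\asymp\ell(\Lambda-h_1)$, which is unbounded as
$h_1\to\Lambda$.

The constants in our lower bounds are effective but very small. In
particular, the proof does not recover the sharp half-bit constant of
\cite{Tao,GGK,Wang}, and it does not settle the exact form of the
conjecture in \cite{HircheReeb}. Primality is used only in
Lemma~\ref{lem:cd}, and it cannot be dropped: two variables that are
uniform on the same nontrivial proper subgroup have gain zero.

\end{document}
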